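\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Cfrak}{\mathfrak C}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Pcal}{\mathcal P}

\title{On the Well-Posedness of Parametric Spectral Estimation\\ with a Continuous Matrix Prior and Rich Covariance Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

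\begin{document}
\maketitle

\begin{abstract}
The parametric spectral estimation problem of \citet{Zhu17} was shown there to be well-posed for special priors. We prove that it is well-posed for every continuous coercive matrix prior when the covariance data are rich enough. This includes all sufficiently long covariance sequences of any process whose spectral density is positive definite almost everywhere. We also give an explicit sufficient condition $\rho\gamma\le1/5$, where $\gamma$ measures the correlation between the past and the future of the prior, and $\rho\in[0,1]$ measures how poorly the data resolve the prior. With two or more channels, uniqueness can fail when $\rho\gamma=5$.
\end{abstract}

\section{Introduction}

This paper is concerned with multivariate spectral estimation from a state covariance, in the framework of \citet{BGL00}. An $m$-dimensional stationary signal drives a filter bank
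\[
G(z)=(zI-A)^{-1}B,
\]
where $A\in\Cbb^{n\times n}$ is Schur stable, $B\in\Cbb^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. From the state covariance $\Sigma>0$, one wants to recover a spectral density $\Phi$ such that
\begin{equation}\label{moment}
\Gamma(\Phi):=\int G\Phi G^*=\Sigma .
\end{equation}
Integrals are over the unit circle $\Tbb$ with the normalized Lebesgue measure. The operator $\Gamma$ acts on continuous Hermitian functions, and $\Sigma$ is always taken in the set $\im_+\Gamma$ of positive definite matrices in its range.

To select one of the many solutions, \citet{FPZ10} fix a prior density $\Psi$ and look for $\Phi=W^{-1}\Psi W^{-*}$, where $W$ is the minimum phase factor of $G^*\Lambda G$ and $\Lambda$ is the parameter. They treat scalar priors, possibly multiplied by a constant matrix. \citet{ZB17} prove existence for every bounded coercive prior and ask about uniqueness. \citet{Zhu17} shows that the moment map $\omega\colon\Lambda\mapsto\Sigma$ is a diffeomorphism when $\Psi=\psi I$ is scalar, and also when $\Psi$ satisfies a certain trace identity. For $n>m$ that identity in fact forces $\Psi$ to be scalar; see Remark~\ref{rem_trace}. Smooth dependence on a scalar prior is established in \citet{Zhu18}. Matrix moving average parts are approached through a Riccati-type equation in \citet{CL20}, and through a different family of densities in \citet{ZZ26}. We know of no published uniqueness theorem for the present family with a general matrix prior.

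Here we let the condition for uniqueness involve the data as well as the prior. Throughout, a \emph{prior} is a continuous positive definite $m\times m$ function on $\Tbb$. Let $\sigma\in[0,1)$ be the largest canonical correlation between the past and the future of a process with density $\Psi$, and let $\gamma=\sigma/\sqrt{1-\sigma^2}$. To the data $(G,\Sigma)$ we attach an inner function $\Theta$. To the data and the prior together we attach a number $\rho\in[0,1]$, which equals $1$ unless the prior is rational. Our results are the following.

\begin{enumerate}[(1)]
\item For every prior, the problem is well-posed whenever $\Theta$ is small enough near the origin, with a threshold that depends only on the prior (Theorem~\ref{thm_main}(c)). In particular, covariance extension with any fixed prior is well-posed at all sufficiently large orders if the true density is positive definite almost everywhere (Theorem~\ref{thm_large}).
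\item The problem is well-posed if $\rho\gamma\le1/5$, whatever $m$, $n$ and the degree of the prior (Theorem~\ref{thm_main}(b)). This is optimal up to the constant: for every $m\ge2$ and every $\rho\in(0,1)$ there is an instance with $\rho\gamma=5$ and at least three solutions (Proposition~\ref{prop_example}).
\item If $\sigma\le2/7$, then $\omega$ is a diffeomorphism for every filter bank. Such priors can have arbitrarily large condition numbers. A version with a scalar weight contains the theorem for scalar priors (Theorem~\ref{thm_main}(a)).
\end{enumerate}
The threshold in (1) comes from a compactness argument and is not explicit. We do not claim that the constants $1/5$ and $2/7$ are the best ones.

Section~\ref{SecProb} states the problem and describes the kernel of its Jacobian. Section~\ref{SecFact} turns the moment equation into a spectral factorization and defines $\sigma$ and $\rho$. The main theorem is proved in Section~\ref{SecMain}. Section~\ref{SecLarge} applies it to growing filter banks and gives the example.

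\section{The parametric problem and its differential}\label{SecProb}

We regard all functions as functions of $w=z^{-1}$, so that stable means analytic in the unit disc. We write $H^2$ and $H^\infty$ for the Hardy spaces, $H^2_-=L^2\ominus H^2$, and $P_+,P_-$ for the projections onto $H^2,H^2_-$. Subspaces consist of $1\times m$ row functions, and they and their operators are applied to matrix functions row by row. The spectral norm of a matrix is $|\cdot|$, and its essential supremum on $\Tbb$ is $\|\cdot\|_\infty$. Finally, $\langle F_1,F_2\rangle=\tr\int F_1F_2^*$ and $\|F\|^2=\langle F,F\rangle$.

Put $\Gcal(w)=zG(z)=(I-wA)^{-1}B$. Its rows are linearly independent by reachability. Let $\Cfrak$ be the real space of matrices $C\in\Cbb^{m\times n}$ such that $CB$ is lower triangular with a real diagonal, and put $W_C=C\Gcal$. The open set $\Cscr_+\subset\Cfrak$ is defined by two conditions: $CB$ has a positive diagonal, and $A_C:=A-B(CB)^{-1}CA$ is Schur stable. The second condition is equivalent to $W_C^{-1}\in H^\infty$. For $C\in\Cscr_+$, set
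\begin{equation}\label{GC}
G_C:=\Gcal W_C^{-1}=(I-wA_C)^{-1}B(CB)^{-1},\qquad
\tau_\Psi(C):=\int G_C\Psi G_C^* .
\end{equation}

We use two results of \citet[Theorem 8 and Proposition 4]{Zhu17}. First, the factorization $G^*\Lambda G=W_C^*W_C$ defines a diffeomorphism $h\colon\Lambda\mapsto C$ from $\{\Lambda\in\im\Gamma:G^*\Lambda G>0\text{ on }\Tbb\}$ onto $\Cscr_+$. Second, $\tau_I\colon\Cscr_+\to\im_+\Gamma$ is a diffeomorphism. Since $\omega=\tau_\Psi\circ h$, we can take $C$ as the parameter.

\begin{prob}\label{problem}
Given $G$, a prior $\Psi$ and $\Sigma\in\im_+\Gamma$, solve $\tau_\Psi(C)=\Sigma$ for $C\in\Cscr_+$.
\end{prob}

A solution is \emph{regular} if the Jacobian of $\tau_\Psi$ is nonsingular there. The problem is \emph{well-posed at $(\Psi,\Sigma)$} if it has exactly one solution and this solution is regular. The next lemma is a continuation argument of the kind used by \citet{BLGM95} and \citet{ZB17}.

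\begin{lem}\label{lem_cont}
Let $\Psi_s$, $0\le s\le1$, be a path of priors, continuous in $\|\cdot\|_\infty$, with $\Psi_0=I$. If for each $s$ all solutions of $\tau_{\Psi_s}(C)=\Sigma$ are regular, then Problem~\ref{problem} is well-posed at $(\Psi_1,\Sigma)$. Moreover, the well-posed pairs form an open set, on which the solution is a $C^1$ function of $(\Psi,\Sigma)$.
\end{lem}
\begin{proof}
If $aI\le\Psi\le bI$ with $a>0$ and $\tau_\Psi(C)=\Sigma$, then $\Sigma/b\le\tau_I(C)\le\Sigma/a$. Since $\tau_I$ is a homeomorphism, the solutions for all pairs near a given one lie in one compact subset of $\Cscr_+$. The map $(\Psi,C)\mapsto\tau_\Psi(C)$ is smooth. By the implicit function theorem, near a pair whose solutions are all regular, the solutions remain regular, vary smoothly, and are finite and constant in number. At $s=0$ this number is one.
\end{proof}

Let $K_C=\{vG_C:v\in\Cbb^{1\times n}\}$. By \eqref{GC}, this space is invariant under the backward shift $f\mapsto(f-f(0))/w$. It contains the constants because $CG_C=I$. The Beurling--Lax theorem therefore gives
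\[
K_C=H^2\ominus H^2\Theta_C=\{f\in H^2:f\Theta_C^*\in H^2_-\},
\]
where $\Theta_C$ is an $m\times m$ rational inner function with $\Theta_C(0)=0$. It is unique up to a constant unitary factor on the left. The following is a matrix form of the description of zero truncated Toeplitz operators in \citet{Sar07}.

\begin{lem}\label{lem_zero}
Let $S\in L^2$ be Hermitian. Then $\int G_CSG_C^*=0$ if and only if $S=Z+Z^*$ with $Z\in H^2\Theta_C$. In that case $Z=P_+S$.
\end{lem}
\begin{proof}
If the integral vanishes, multiplication by $C$ gives $\int SG_C^*=0$. Thus $Z=P_+S$ lies in $H^2\Theta_C$. In particular $Z(0)=0$, so $S=Z+Z^*$. Conversely, if $Z\in H^2\Theta_C$, then $G_CZ\in H^2\Theta_C$, and hence $\int G_CZG_C^*=0$.
\end{proof}

For $V\in\Cfrak$ and $F=VG_C$, the differential of $\tau_\Psi$ is
\[
\delta\tau_\Psi(C;V)=-\int G_C(F\Psi+\Psi F^*)G_C^*.
\]
By Lemma~\ref{lem_zero}, it vanishes if and only if
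\begin{equation}\label{kernel}
F\Psi+\Psi F^*=Z+Z^*,\qquad Z\in H^2\Theta_C .
\end{equation}
Note that $F(0)$ is lower triangular with a real diagonal. If $F\in H^2$ is any function with this property, and $M\in L^2$ is pointwise similar to $F$, then $\tr M^2=\tr F^2$ gives
\begin{equation}\label{korn}
\|M+M^*\|^2=2\|M\|^2+2\tr F(0)^2\ge2\|M\|^2 .
\end{equation}

\section{A spectral factorization and two angles}\label{SecFact}

Let $C_\Sigma=\tau_I^{-1}(\Sigma)$ be the maximum entropy solution. By \citet{Geo02},
\begin{equation}\label{ME}
C_\Sigma=L^{-*}B^*\Sigma^{-1},\qquad L^*L=B^*\Sigma^{-1}B,
\end{equation}
with $L$ lower triangular with a positive diagonal. We write $W_\Sigma,G_\Sigma,K,\Theta$ for $W_C,G_C,K_C,\Theta_C$ at $C=C_\Sigma$. These objects depend only on the data. Since $\int G_\Sigma G_\Sigma^*=\Sigma$, the rows of $\Sigma^{-1/2}G_\Sigma$ form an orthonormal basis of $K$. Comparing two expressions for the reproducing kernel of $K$, we get a formula from which $\Theta$ can be computed:
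\begin{equation}\label{CD}
I-\Theta(\zeta)^*\Theta(w)=(1-\bar\zeta w)\,G_\Sigma(\zeta)^*\Sigma^{-1}G_\Sigma(w).
\end{equation}
Let $P_K$ be the orthogonal projection onto $K$, and put $Tf=P_+(f\Theta^*)$. Every $f\in H^2$ splits as $f=P_Kf+(Tf)\Theta$, so $\|Tf\|$ is the distance from $f$ to $K$.

The next proposition is a frequency domain relative of the covariance extension equation \citep{BL97,CL20} and of the linear fractional parametrization in \citet{Geo02}.

\begin{prop}\label{prop_fact}
For $C\in\Cscr_+$, put $E=CG_\Sigma=W_CW_\Sigma^{-1}$, $R=P_+(\Psi E^{-*})$ and $X=TR$.
\begin{enumerate}[(i)]
\item If $\tau_\Psi(C)=\Sigma$, then $E=R-X\Theta$, $R^{-1}\in H^\infty$, and
\begin{equation}\label{fact}
RR^*-XX^*=\Psi .
\end{equation}
\item Suppose in addition that $\delta\tau_\Psi(C;V)=0$. Put $\delta E=VG_\Sigma$, $\delta R=-P_+(\Psi E^{-*}\delta E^*E^{-*})$ and $\delta X=T\delta R$. Then $\delta E=\delta R-\delta X\,\Theta$ and
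\begin{equation}\label{dfact}
\delta R\,R^*+R\,\delta R^*=\delta X\,X^*+X\,\delta X^* .
\end{equation}
\item Conversely, let $R$ be any matrix polynomial such that $R^{-1}\in H^\infty$, $R(0)$ is lower triangular with a positive diagonal, and \eqref{fact} holds with $X=TR$. Then Problem~\ref{problem} has a solution $C$ with $CG_\Sigma(0)=R(0)$.
\end{enumerate}
\end{prop}
\begin{proof}
We have $G_C=G_\Sigma E^{-1}$, and hence $C\tau_\Psi(C)=\int\Psi E^{-*}G_\Sigma^*$. Therefore, for every $C\in\Cscr_+$,
\begin{equation}\label{two_id}
P_KR=C\tau_\Psi(C)\Sigma^{-1}G_\Sigma,\qquad
\Psi-RE^*=P_-(\Psi E^{-*})E^*\in H^2_- .
\end{equation}

(i) The first identity gives $P_KR=E$, that is, $R=E+X\Theta$. The function $D=X\Theta E^*$ belongs to $wH^2$, because $E\in K$. By the second identity, the Hermitian function $\Psi-EE^*-D-D^*$ lies in $H^2_-$, so it is zero. Thus
\begin{equation}\label{expanded}
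\Psi=EE^*+X\Theta E^*+E\Theta^*X^*,
\end{equation}
which is \eqref{fact}. By \eqref{expanded}, the $H^2$ function $E^{-1}R=I+E^{-1}X\Theta$ has Hermitian part $\frac12(I+E^{-1}\Psi E^{-*})\ge\frac12I$ on $\Tbb$. The Poisson formula extends the lower bound to the disc, so $R^{-1}\in H^\infty$.

(ii) Differentiating \eqref{two_id} along $V$ gives $P_K\delta R=\delta E$ and $\delta R\,E^*+R\,\delta E^*\in H^2_-$. Put $\delta D=\delta X\,\Theta E^*+X\Theta\,\delta E^*\in wH^2$. Then $\delta E\,E^*+E\,\delta E^*+\delta D+\delta D^*$ is Hermitian and lies in $H^2_-$, so it is zero. This is \eqref{dfact} with $R=E+X\Theta$ and $\delta R=\delta E+\delta X\,\Theta$ substituted.

(iii) By \eqref{fact}, $Y=R^{-1}X$ satisfies $\|Y\|_\infty<1$. Hence $E:=P_KR=R(I-Y\Theta)$ is invertible in $H^\infty$, and $E(0)=R(0)$. It follows that $E=CG_\Sigma$ for some $C\in\Cscr_+$. Now \eqref{fact} is equivalent to \eqref{expanded}, which says that $E^{-1}\Psi E^{-*}-I=Z+Z^*$ with $Z=E^{-1}X\Theta$. Lemma~\ref{lem_zero} at $C_\Sigma$ gives $\tau_\Psi(C)=\Sigma$.
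\end{proof}

\subsection{The angle between past and future}

For a prior $\Omega$, let $\|f\|_\Omega^2=\tr\int f\Omega f^*$ and define
\[
\sigma(\Omega)=\sup\Big\{\Big|\int f\Omega g^*\Big|:\ f\in H^2,\ g\in H^2_-\text{ rows},\ \|f\|_\Omega=\|g\|_\Omega=1\Big\},
\qquad \gamma(\Omega)=\frac{\sigma(\Omega)}{\sqrt{1-\sigma(\Omega)^2}} .
\]
In the norm $\|\cdot\|_\Omega$, the operator $P_-$ is a bounded oblique projection, and $\sigma(\Omega)$ is the cosine of the angle between its range and its kernel. Hence $\sigma(\Omega)<1$ and
\begin{equation}\label{riesz}
\|P_-\|_{\Omega}=(1-\sigma(\Omega)^2)^{-1/2}.
\end{equation}
Adding a positive constant to $\Omega$ increases the norms and does not change $\int f\Omega g^*$. Consequently
\begin{equation}\label{mono}
\sigma\big((1-s)I+s\Omega\big)\le\sigma(\Omega),\qquad 0\le s\le 1.
\end{equation}

We shall use the matrix version of Nehari's theorem \citep{Page70}.

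\begin{thm}[Nehari, Page]\label{Nehari}
For an $m\times m$ function $U\in L^\infty$, the supremum of $|\int fUg^*|$ over rows $f\in H^2$ and $g\in H^2_-$ of unit norm equals $\min_{Q\in H^\infty}\|U-Q\|_\infty$.
\end{thm}

The next lemma goes back to \citet{HS60}, and to \citet{Pou68} for matrices.

\begin{lem}\label{lem_HS}
For each prior $\Omega$ there is $Q\in H^\infty$ with $\|\Omega^{1/2}Q\Omega^{1/2}-I\|_\infty\le\sigma(\Omega)$.
\end{lem}
\begin{proof}
The norms $\|\cdot\|_\Omega$ and $\|\cdot\|_{\Omega^{-1}}$ are dual under $\langle\cdot,\cdot\rangle$, for which $P_-$ is self-adjoint. So \eqref{riesz} gives $\sigma(\Omega^{-1})=\sigma(\Omega)$. Take spectral factorizations $\Omega^{-1}=L_1L_1^*=L_2^*L_2$ with $L_i^{\pm1}\in H^\infty$. For $U=L_1^{-1}\Omega^{-1}L_2^{-1}$, the supremum in Theorem~\ref{Nehari} is $\sigma(\Omega^{-1})$. Let $Q_0$ attain the minimum, and put $Q=L_1Q_0L_2$. The claim follows because $\Omega^{1/2}L_1$ and $L_2\Omega^{1/2}$ are unitary on $\Tbb$.
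\end{proof}

\subsection{The angle between prior and data}

Let $\Mcal$ be the closed span of the scalar functions $1$ and $P_+(w^{-k}\Psi_{ij})$, where $k\ge0$ and $1\le i,j\le m$. It is invariant under the backward shift. Let $\Pcal$ be the space of rows with entries in $\Mcal$, and define
\[
\rho=\rho(\Psi,\Sigma):=\sup\{\|Tf\|:f\in\Pcal,\ \|f\|=1\}\in[0,1].
\]
Thus $\rho$ is the sine of the largest angle between a vector of $\Pcal$ and the space $K$. The functions $R$ and $\delta R$ in Proposition~\ref{prop_fact}(i),(ii) belong to $\Pcal$.

If $\Psi$ is rational, then $\Pcal$ has finite dimension and $\rho$ is easy to compute. Let the rows of $U$ be an orthonormal basis of $\Pcal$, and put $J=\int G_\Sigma U^*$. Then $1-\rho^2$ is the least eigenvalue of $J^*\Sigma^{-1}J$.

The next lemma is an instance of the interpolation theorem of \citet{Sar67}.

\begin{lem}\label{lem_sarason}
If $\rho<1$, then $\Psi$ and all elements of $\Pcal$ are rational. Moreover, there is $\tilde\Theta\in H^\infty$ with $\|\tilde\Theta\|_\infty=\rho$ such that $Tf=P_+(f\tilde\Theta^*)$ for all $f\in\Pcal$.
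\end{lem}
\begin{proof}
The projection $P_K$ is injective on $\Pcal$, so $\dim\Pcal\le n$. By Beurling's theorem, $\Pcal=H^2\ominus\beta H^2$ for a finite scalar Blaschke product $\beta$. This proves the first claim. As $g$ runs over $H^2_-$, the function $\beta g$ runs over $\Pcal\oplus H^2_-$, and
\[
\int f\bar\beta\Theta g^*=\langle f,TP_+(\beta g)\rangle,\qquad f\in H^2 .
\]
Theorem~\ref{Nehari} thus gives $Q\in H^\infty$ with $\|\bar\beta\Theta-Q\|_\infty=\rho$. Take $\tilde\Theta=\Theta-\beta Q$, and note that $f\bar\beta Q^*\in H^2_-$ for $f\in\Pcal$.
\end{proof}

\section{Well-posedness given a matrix prior}\label{SecMain}

We prove three results on the Jacobian and then combine them with Lemma~\ref{lem_cont}. The first one does not involve the data. For a continuous scalar function $\psi>0$, put
\[
\nu(\psi)=\frac{\max\psi+\min\psi}{2\sqrt{\max\psi\,\min\psi}}\ \ge1 .
\]

\begin{prop}\label{prop_a}
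Let $\Psi=\psi\Omega$ with $\nu(\psi)\sigma(\Omega)\le2/7$. Then the Jacobian of $\tau_\Psi$ is nonsingular on all of $\Cscr_+$.
\end{prop}
\begin{proof}
Let $F=VG_C$ and $Z$ satisfy \eqref{kernel}. Write $\sigma=\sigma(\Omega)$, take $Q$ from Lemma~\ref{lem_HS}, and put
\[
\Delta=\Omega^{1/2}Q\Omega^{1/2}-I,\quad M=\Omega^{-1/2}F\Omega^{1/2},\quad
\hat Z=\Omega^{-1/2}Z\Omega^{-1/2},\quad H=M+M^* .
\]
Then $\|\Delta\|_\infty\le\sigma$, and \eqref{kernel} reads $\hat Z+\hat Z^*=\psi H$.

Both $FZ$ and $ZF^*=(Z\Theta_C^*)(F\Theta_C^*)^*$ belong to $wH^2$. Hence
\[
0=\tr\int Q(ZF^*+FZ)=\tr\int(I+\Delta)(\hat ZM^*+M\hat Z).
\]
Since $\re\tr(\hat ZH)=\frac12\psi\tr H^2$, we obtain
\begin{equation}\label{a1}
\int\psi\tr H^2\le4\sigma\|\hat Z\|\,\|M\| .
\end{equation}
In the same way, $0=\tr\int(QZ)^2=\tr\int((I+\Delta)\hat Z)^2$. This gives $|\tr\int\hat Z^2|\le(2\sigma+\sigma^2)\|\hat Z\|^2$. As $\sigma\le2/7$, it follows that
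\[
\|\psi H\|^2=2\|\hat Z\|^2+2\re\tr\int\hat Z^2\ge\tfrac{34}{49}\|\hat Z\|^2 .
\]
We also have $\|H\|^2\ge2\|M\|^2$ by \eqref{korn}. With $a=\min\psi$ and $b=\max\psi$, the inequality $\psi^2+ab\le(a+b)\psi$ yields the Kantorovich bound $\|\psi H\|\,\|H\|\le\nu(\psi)\int\psi\tr H^2$. Inserting these three estimates into \eqref{a1}, we find
\[
\int\psi\tr H^2\le\frac{14\,\sigma\nu(\psi)}{\sqrt{17}}\int\psi\tr H^2\le\frac4{\sqrt{17}}\int\psi\tr H^2 .
\]
Therefore $H=0$. Then $M=0$ by \eqref{korn}, and so $V=0$.
\end{proof}

The second result allows any value of $\sigma$. Its proof uses no pointwise bound on $R$, which is why the degree of the prior does not appear.

\begin{prop}\label{prop_b}
Let $\rho=\rho(\Psi,\Sigma)$ and $\gamma=\gamma(\Psi)$. If
\begin{equation}\label{cond_b}
2\rho^2<1\quad\text{and}\quad\rho(\rho+\gamma)<1,
\end{equation}
then every solution of Problem~\ref{problem} is regular.
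\end{prop}
\begin{proof}
Let $\tau_\Psi(C)=\Sigma$ and $\delta\tau_\Psi(C;V)=0$. We use the notation of Proposition~\ref{prop_fact}. By Lemma~\ref{lem_sarason}, the functions $R,X,\delta R,\delta X$ are rational and bounded. Put
\[
Y=R^{-1}X,\qquad M=R^{-1}\delta R,\qquad H=M+M^* .
\]
By \eqref{fact}, $I-YY^*=R^{-1}\Psi R^{-*}>0$. The matrix $M(0)=E(0)^{-1}\delta E(0)$ is lower triangular with a real diagonal, so \eqref{korn} applies to $M$.

\emph{Step 1.} Equation \eqref{dfact} says that $H=R^{-1}\delta X\,Y^*+Y\delta X^*R^{-*}$. Define
\[
\varphi=\bar w\,Y^*HR^{-1},\qquad g=P_-\varphi .
\]
By Lemma~\ref{lem_sarason}, $\delta X=P_+(RM\tilde\Theta^*)$. The products $w(P_+\varphi)\delta X$ and $wg\,P_-(RM\tilde\Theta^*)$ have mean zero. Hence
\[
\|H\|^2=2\re\tr\int w\varphi\,\delta X=2\re\tr\int w\,gRM\tilde\Theta^*\le2\rho\|gR\|\,\|M\| .
\]
Together with \eqref{korn}, this gives
\begin{equation}\label{b1}
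\|H\|^2\le2\rho^2\|gR\|^2 .
\end{equation}

\emph{Step 2.} We estimate the two parts of $gR$. Since $R$ is analytic, $P_-(gR)=P_-(\varphi R)$, and so
\begin{equation}\label{b2}
\|P_-(gR)\|\le\|Y^*H\| .
\end{equation}
Let $U=P_+(gR)$, and write $\Psi=NN^*$ with $N^{\pm1}\in H^\infty$. By \eqref{fact}, $[\,N\ \ X\,]=R\,\Xi$ with $\Xi\in H^\infty$ and $\Xi\Xi^*=I$. Thus $\|gR\,\Xi\|=\|gR\|$, whereas
\[
\|P_-(gR\,\Xi)\|=\|P_-(P_-(gR)\,\Xi)\|\le\|P_-(gR)\| .
\]
Subtracting the squares, we get a form of the minimum delay property of outer factors:
\[
\|U\|^2\le\|P_+(gN)\|^2+\|P_+(gX)\|^2 .
\]
Since $H^2N=H^2$, the definition of $\sigma=\sigma(\Psi)$ and \eqref{riesz} give
\[
\|P_+(gN)\|\le\sigma\|g\|_\Psi\le\gamma\|\varphi\|_\Psi .
\]
Next, $g$ and $\Theta^*$ are anti-analytic, so $P_+(gX)=P_+(gR\Theta^*)=TU$. Moreover $U\in\Pcal$, because $R\in\Pcal$ and $\Mcal$ is invariant under the backward shift. Hence $\|P_+(gX)\|\le\rho\|U\|$, and we conclude that
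\begin{equation}\label{b3}
\|U\|^2\le c\,\|\varphi\|_\Psi^2=c\,\tr\int Y^*H(I-YY^*)HY,\qquad c:=\frac{\gamma^2}{1-\rho^2}.
\end{equation}

\emph{Step 3.} At each point of $\Tbb$, choose an orthonormal basis in which $YY^*=\diag(y_1,\dots,y_m)$, with $0\le y_i\le1$. By \eqref{b1}, \eqref{b2} and \eqref{b3},
\[
\|H\|^2\le\rho^2\int\sum_{i,j}|H_{ij}|^2\big[y_i+y_j+c\,(y_i+y_j-2y_iy_j)\big].
\]
The function $(s,t)\mapsto s+t+c(s+t-2st)$ is affine in each variable. Its maximum on $[0,1]^2$ is therefore attained at a corner, and equals $\max\{2,1+c\}$. Condition \eqref{cond_b} is equivalent to $\rho^2\max\{2,1+c\}<1$. Thus $H=0$. It follows that $M=0$, $\delta R=0$, $\delta E=0$, and $V=0$.
\end{proof}

The third result covers all priors. Its last step is modeled on the analysis of Galerkin methods for compact perturbations of coercive operators; cf.\ \citet{Sch74}. In our case the Galerkin space $K_C$ depends on the unknown solution, so it must first be controlled by the data.

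\begin{prop}\label{prop_c}
Let the priors $\Psi_j$ converge uniformly to a prior $\Psi_\infty$. Let $(G_j,\Sigma_j)$ be data, of any state dimensions, with inner functions $\Theta_j$. Suppose that each Taylor coefficient of $\Theta_j$ tends to zero. Then for all large $j$, every solution of Problem~\ref{problem} for $(G_j,\Psi_j,\Sigma_j)$ is regular.
\end{prop}
\begin{proof}
We begin with two observations.

First, the contractions $T_jf=P_+(f\Theta_j^*)$ tend to zero on polynomials, hence on all of $H^2$. Since $\langle u\Theta_j,f\rangle=\langle u,T_jf\rangle$ for $u\in H^2$, any bounded sequence whose $j$-th term lies in $H^2\Theta_j$ tends weakly to zero.

Second, the real linear operator $\mathcal H_\Psi\colon F\mapsto P_+(\Psi F^*)$ on matrix functions in $H^2$ has norm at most $\|\Psi\|_\infty$. It has finite rank if $\Psi$ is a trigonometric polynomial. So it is compact for continuous $\Psi$, and $\mathcal H_{\Psi_j}\to\mathcal H_{\Psi_\infty}$ in norm.

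Suppose now that, along a subsequence, there are solutions $C_j$ that are not regular. We pass to further subsequences without comment. Choose $a>0$ with $\Psi_j\ge aI$ for all $j$, and let $E_j,R_j$ be as in Proposition~\ref{prop_fact}.

\emph{Step 1.} Multiplying the moment equation by $C_{\Sigma_j}$ and $C_{\Sigma_j}^*$ gives $\int E_j^{-1}\Psi_jE_j^{-*}=I$. Hence $\|E_j^{-1}\|^2\le m/a$. By compactness, we may assume that $R_j=\mathcal H_{\Psi_j}(E_j^{-1})$ converges in $H^2$. Then $T_jR_j\to0$, so $E_j=R_j-(T_jR_j)\Theta_j$ also converges in $H^2$.

\emph{Step 2.} The rows of $\Theta_{C_j}$ are orthogonal to those of $G_{C_j}=G_{\Sigma_j}E_j^{-1}$. Therefore $U_j=P_+(\Theta_{C_j}E_j^{-*})$ lies in $H^2\Theta_j$. This sequence is bounded, so it tends weakly to zero. By Step 1, for each $k\ge0$,
\[
\int\bar w^k\Theta_{C_j}=\int U_j(w^kE_j)^*\longrightarrow0 .
\]
Thus the first observation also applies to the sequence $\Theta_{C_j}$.

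\emph{Step 3.} Take $F_j\in K_{C_j}$ and $Z_j$ as in \eqref{kernel}, with $\|F_j\|=1$. We may assume that $F_j$ converges weakly to some $F\in H^2$. Then $F(0)$ is lower triangular with a real diagonal. The sequence $Z_j\in H^2\Theta_{C_j}$ is bounded, so it tends weakly to zero by Step 2. Hence $F\Psi_\infty+\Psi_\infty F^*=0$. Applying \eqref{korn} to $M=\Psi_\infty^{-1/2}F\Psi_\infty^{1/2}$, we get $F=0$. By compactness, $\mathcal H_{\Psi_j}F_j\to0$ in norm. On the other hand, $F_j$ is orthogonal to both $Z_j$ and $Z_j^*$, so
\[
0=\langle F_j\Psi_j+\Psi_jF_j^*,F_j\rangle\ge a-\|\mathcal H_{\Psi_j}F_j\| .
\]
This is impossible for large $j$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm_main}
Let $\Psi$ be a continuous positive definite $m\times m$ function on $\Tbb$.
\begin{enumerate}[(a)]
\item If $\nu(\psi)\,\sigma(\Psi/\psi)\le2/7$ for some continuous scalar $\psi>0$, then $\omega$ is a diffeomorphism for every filter bank.
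\item For any filter bank and any $\Sigma\in\im_+\Gamma$, Problem~\ref{problem} is well-posed at $(\Psi,\Sigma)$ if
\[
\rho(\Psi,\Sigma)\,\gamma(\Psi)\le\tfrac15 ,
\]
and also if \eqref{cond_b} holds.
\item There is $\varepsilon>0$, depending only on $\Psi$, such that Problem~\ref{problem} is well-posed at $(\Psi,\Sigma)$ for every filter bank and every $\Sigma\in\im_+\Gamma$ with
\[
\max_{|w|\le1/2}|\Theta(w)|\le\varepsilon .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) Put $\Omega=\Psi/\psi$ and $\Psi_s=(1-s+s\psi)((1-s)I+s\Omega)$. We have $\nu(1-s+s\psi)\le\nu(\psi)$, so by \eqref{mono} every $\Psi_s$ satisfies the hypothesis of Proposition~\ref{prop_a}. By Lemma~\ref{lem_cont}, the problem is well-posed at every $\Sigma$. Hence $\tau_\Psi$ and $\omega=\tau_\Psi\circ h$ are diffeomorphisms.

For the remaining parts, let $\Psi_s=(1-s)I+s\Psi$.

(b) The space $\Pcal$ of $\Psi_s$ is contained in that of $\Psi$, and $\gamma(\Psi_s)\le\gamma(\Psi)$. So if \eqref{cond_b} holds for $\Psi$, it holds along the path, and Proposition~\ref{prop_b} and Lemma~\ref{lem_cont} apply. Now let $\rho\gamma\le1/5$. If $\sigma(\Psi)\le2/7$, use (a) with $\psi=1$. Otherwise $\gamma^2>4/45$, so $\rho^2<9/20$ and $\rho(\rho+\gamma)<13/20$. Then \eqref{cond_b} holds.

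(c) If not, there are data $(G_j,\Sigma_j)$ at which the problem is not well-posed and for which $\Theta_j\to0$ uniformly on $|w|\le1/2$. By Cauchy's estimates, each Taylor coefficient of $\Theta_j$ tends to zero. By Lemma~\ref{lem_cont}, for some $s_j\in[0,1]$ the problem for $(G_j,\Psi_{s_j},\Sigma_j)$ has a solution that is not regular. Along a subsequence on which $s_j$ converges, this contradicts Proposition~\ref{prop_c}.
\end{proof}

\begin{rem}
Part (a) contains all scalar priors, since $\sigma(I)=0$. It also contains priors that are far from scalar. Take $\Psi=\diag(1,|1-rw|^{1/6})$ with $0<r<1$, and $Q=\diag(1,(1-rw)^{1/6})\in H^\infty$. Then $|\Psi^{-1/2}(\Psi-Q)\Psi^{-1/2}|\le\pi/12$ on $\Tbb$, so $\sigma(\Psi)\le\pi/12<2/7$. The ratio of the eigenvalues of $\Psi(-1)\Psi(1)^{-1}$ is unbounded as $r\to1$. Hence no scalar factors and constant congruences make this family uniformly well conditioned.
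\end{rem}

\begin{rem}\label{rem_trace}
Proposition 12 of \citet{Zhu17} assumes that $\tr\int F^*\Psi F=\tr\int F\Psi F^*$ for all $F=VG_C$ with $C\in\Cscr_+$ and $V\in\Cfrak$. If $n=m$, then $K$ consists of the constants and the problem is the Cholesky factorization $EE^*=\int\Psi$, which is always well-posed. If $n>m$, the assumption forces $\Psi$ to be scalar, so that result is contained in (a).

To see this, choose coordinates with $B=[\,I\ \ 0\,]^\top$ and take $C=[\,I\ \ C_2\,]$. The nonzero eigenvalues of $A_C$ are those of $A_{22}-A_{21}C_2$, and $(A_{22},A_{21})$ is reachable. So any $\zeta$ with $0<|\zeta|<1$ is an eigenvalue of $A_C$ for some $C\in\Cscr_+$. By \eqref{GC} and reachability, $K_C$ then contains $v/(1-\zeta w)$ for a row $v\ne0$. It also contains $wv/(1-\zeta w)$, since it contains the constants. Taking $F=wuv/(1-\zeta w)$ with an arbitrary column $u$ shows that $\int|1-\zeta w|^{-2}\Psi$ is a multiple of $I$. Thus the Poisson integral of $\Psi$ is scalar, and so is $\Psi$.
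\end{rem}

\section{Growing filter banks and an example}\label{SecLarge}

In covariance extension of order $p$, the function $\Gcal$ is the block column with entries $w^pI,\dots,wI,I$. Let $\mu$ be the spectral measure of the signal. We assume that the block Toeplitz matrices $\Sigma_p=\int\Gcal\,d\mu\,\Gcal^*$ are positive definite for all $p$.

We recall the matrix Szeg\H{o} recursion; see \citet[Section 3]{DPS08}. The polynomial $W_p:=W_{\Sigma_p}$ is the normalized forward prediction error filter. The backward one, $\tilde W_p$, has degree $p$, and its rows are $\mu$-orthonormal and $\mu$-orthogonal to all rows of lower degree. Starting from $\tilde W_0=W_0$, one has
\[
a_p\tilde W_p=w\tilde W_{p-1}-\alpha_pW_{p-1},\qquad
b_pW_p=W_{p-1}-\alpha_p^*w\tilde W_{p-1}.
\]
Here $\alpha_p=\int w\tilde W_{p-1}\,d\mu\,W_{p-1}^*$ is the $p$-th \emph{partial autocorrelation}, and $a_p,b_p$ are the lower triangular Cholesky factors in $a_pa_p^*=I-\alpha_p\alpha_p^*$ and $b_pb_p^*=I-\alpha_p^*\alpha_p$. Given $\Sigma_{p-1}>0$, the $p$-th covariance lag is an invertible affine function of $\alpha_p$, and $\Sigma_p>0$ exactly when $|\alpha_p|<1$. So every sequence of strict contractions $\alpha_p$ arises from some $\mu$.

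\begin{lem}\label{lem_schur}
The inner function $\Theta_p$ of $\Sigma_p$ can be chosen so that $\Theta_0=wI$ and
\begin{equation}\label{schur}
\Theta_p=w\,\chi_p(\Theta_{p-1}),\qquad \chi_p(S):=a_p^{-1}(S-\alpha_p)(I-\alpha_p^*S)^{-1}b_p .
\end{equation}
For $|w|\le1$ it satisfies
\begin{equation}\label{theta_bound}
|\Theta_p(w)|\le|w|^{p+1}+\sum_{k=1}^p|\alpha_k|\,|w|^{p+1-k}.
\end{equation}
If $\Psi$ is a trigonometric polynomial of degree $q\le p$, then $\rho(\Psi,\Sigma_p)\le|\alpha_{p-q+1}|+\dots+|\alpha_p|$.
\end{lem}
\begin{proof}
The rows of $\bar w\Theta_p$ belong to $K$, and $f\in K$ is orthogonal to them exactly when $wf\in K$. The map $f\mapsto fW_p^{-1}$ is an isometry onto $K$ from the polynomial rows of degree at most $p$ in $L^2(\mu)$. It takes those of degree less than $p$ onto $\{f\in K:wf\in K\}$. Hence we may take $\Theta_p=w\tilde W_pW_p^{-1}$, and the recursion gives \eqref{schur}.

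For a contraction $S$ we have the standard identity
\begin{equation}\label{moebius}
I-\chi_p(S)^*\chi_p(S)=b_p^*(I-S^*\alpha_p)^{-1}(I-S^*S)(I-\alpha_p^*S)^{-1}b_p .
\end{equation}
It shows that $\chi_p$ preserves contractions and that $|\chi_p(0)|=|\alpha_p|$. For $S\ne0$ and unit vectors $u,v$, apply the Schwarz--Pick lemma to $\zeta\mapsto u^*\chi_p(\zeta S/|S|)v$. This gives $|\chi_p(S)|\le|\alpha_p|+|S|$, and \eqref{theta_bound} follows by induction.

Finally, run the last $q$ steps of \eqref{schur} with $0$ in place of $\Theta_{p-q}$. The result $\hat\Theta$ agrees with $\Theta_p$ modulo $w^{q+1}$, and $\|\hat\Theta\|_\infty\le|\alpha_{p-q+1}|+\dots+|\alpha_p|$. Each $f\in\Pcal$ is a polynomial of degree at most $q$, so $Tf=P_+(f\hat\Theta^*)$.
\end{proof}

\begin{thm}\label{thm_large}
Let $\Psi$ be any continuous positive definite $m\times m$ function on $\Tbb$.
\begin{enumerate}[(a)]
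\item In covariance extension, suppose that $\alpha_p\to0$. This holds whenever the absolutely continuous part of $\mu$ has a density that is positive definite almost everywhere. Then Problem~\ref{problem} is well-posed at $(\Psi,\Sigma_p)$ for all sufficiently large $p$.
\item In covariance extension, suppose that $\Psi$ is a trigonometric polynomial of degree $q\le p$. Then Problem~\ref{problem} is well-posed at $(\Psi,\Sigma_p)$ if
\[
\gamma(\Psi)\,\big(|\alpha_{p-q+1}|+\dots+|\alpha_p|\big)\le\tfrac15 .
\]
\item Let $G_j$ be filter banks such that the distance from each $f\in H^2$ to the row span of $\Gcal_j$ tends to zero. Let $\Phi$ be bounded and coercive, and put $\Sigma_j=\int G_j\Phi G_j^*$. Then Problem~\ref{problem} is well-posed at $(\Psi,\Sigma_j)$ for all sufficiently large $j$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The stated sufficient condition for $\alpha_p\to0$ is the matrix Rakhmanov theorem of \citet{VA07}. If $\alpha_p\to0$, then $\Theta_p\to0$ uniformly on $|w|\le1/2$ by \eqref{theta_bound}, and Theorem~\ref{thm_main}(c) applies.

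(b) Combine Lemma~\ref{lem_schur} with Theorem~\ref{thm_main}(b).

(c) Write $\Phi=NN^*$ with $N^{\pm1}\in H^\infty$. For the inner product $\int f\Phi g^*$, the reproducing kernels of $H^2$ and of the row span of $\Gcal_j$ are
\[
\Kcal(\zeta,w)=\frac{N(\zeta)^{-*}N(w)^{-1}}{1-\bar\zeta w},\qquad
\Kcal_j(\zeta,w)=\Gcal_j(\zeta)^*\Sigma_j^{-1}\Gcal_j(w).
\]
The function $\Kcal_j(\zeta,\cdot)$ is the orthogonal projection of $\Kcal(\zeta,\cdot)$ onto that span. So $\Kcal_j\to\Kcal$ pointwise for $|\zeta|,|w|<1$. Fix $\zeta$ and put $D_j=W_{\Sigma_j}(\zeta)$. By \eqref{ME},
\[
D_j^*D_j=\Kcal_j(\zeta,0)\Kcal_j(0,0)^{-1}\Kcal_j(0,\zeta)\longrightarrow N(\zeta)^{-*}N(\zeta)^{-1}>0 .
\]
By \eqref{CD},
\[
D_j^*\Theta_j(\zeta)^*\Theta_j(\zeta)D_j=D_j^*D_j-(1-|\zeta|^2)\Kcal_j(\zeta,\zeta)\longrightarrow0 .
\]
Thus $\Theta_j\to0$ pointwise in the disc. The convergence is locally uniform because $\|\Theta_j\|_\infty=1$. Now use Theorem~\ref{thm_main}(c).
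\end{proof}

We close with an example that limits possible improvements. It shows that the product $\rho\gamma$ has the right order in Theorem~\ref{thm_main}(b). It also shows that $\alpha_p\to0$ in Theorem~\ref{thm_large}(a) cannot be replaced by a positive bound on $\sup_p|\alpha_p|$ that is independent of the prior.

\begin{prop}\label{prop_example}
Let $m\ge2$ and $0<r<1$. There are a prior $\Psi$, which is a trigonometric polynomial of degree one with $\gamma(\Psi)=5/r$, and a measure $\mu$ with the following property. For every $p\ge1$ we have $|\alpha_p|=\rho(\Psi,\Sigma_p)=r$, and Problem~\ref{problem} has at least three solutions at $(\Psi,\Sigma_p)$.
\end{prop}
\begin{proof}
Define $s\in(0,1)$ and $\lambda>0$ by $s/\sqrt{1-s^2}=5/r$ and $\lambda^2(1-s^2)=7/6$. Consider the unit vectors, padded with zeros if $m>2$,
\[
x=\frac{(\lambda,1)^\top}{\sqrt{1+\lambda^2}},\qquad
y=\frac{(-1,\lambda)^\top}{\sqrt{1+\lambda^2}},\qquad
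e=\frac{(1,1)^\top}{\sqrt2}.
\]

\emph{The prior.} Let $\Psi=I+s(w\,xy^\top+\bar w\,yx^\top)>0$. For rows $f\in H^2$ and $g\in H^2_-$ with Fourier coefficients $f_k$ and $g_k$,
\[
\int f\Psi g^*=s\,(f_0y)\,\overline{(g_{-1}x)} .
\]
The cross term in $\|f\|_\Psi^2=\|f\|^2+2s\re\langle wfx,fy\rangle$ does not involve $f_0y$, so $\|f\|_\Psi\ge|f_0y|$. Similarly $\|g\|_\Psi\ge|g_{-1}x|$. Both are equalities for $f=y^\top$ and $g=\bar wx^\top$. Hence $\sigma(\Psi)=s$ and $\gamma(\Psi)=5/r$.

\emph{The data.} Let $b$ be lower triangular with a positive diagonal and $b^*b=I-r^2ee^\top$. Choose $\mu$ with $\alpha_p=(I-bb^*)^{1/2}$ for all $p\ge1$, so that $b_p=b$ and $|\alpha_p|=r$. By \eqref{schur} and \eqref{moebius}, $\Theta_p=wJ+O(w^2)$ with $J^*J=I-b^*b=r^2ee^\top$. The space $\Pcal$ consists of the rows $f_0+f_1w$, and $T(f_0+f_1w)=f_1J^*$. Thus $\rho=r$.

\emph{The solutions.} For $u>0$, let $R_0$ be the lower triangular Cholesky factor in
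\[
R_0R_0^\top=I-(1-u^2/\lambda^2)\,xx^\top .
\]
This matrix fixes $y$, so $v:=R_0^{-1}y=R_0^\top y$ is a unit vector, supported on the first two entries. The first expression gives $v_1=-1/\sqrt{1+u^2}$, and the second gives $v_2>0$. Hence $v=(-1,u)^\top/\sqrt{1+u^2}$. Put
\[
R=R_0+s\,w\,xv^\top .
\]
Since $v^\top R_0^{-1}x=y^\top x=0$, the determinant of $R$ is a nonzero constant, and $R^{-1}\in H^\infty$. With $X=TR=s\,xv^\top J^*$, we compute
\[
RR^*-XX^*=\Psi+\Big[\frac{u^2}{\lambda^2}-(1-s^2)-s^2r^2(e^\top v)^2\Big]xx^\top
=\Psi-(1-s^2)\,\eta(u)\,xx^\top ,
\]
where
\[
\eta(u)=1+\frac{25\,(u-1)^2}{2(1+u^2)}-\frac{6u^2}7 .
\]
At $u=1,\frac43,2,3$, the function $\eta$ takes the values $\frac17,-\frac1{42},\frac1{14},-\frac{12}7$. So it has at least three positive zeros. Each of them gives a solution by Proposition~\ref{prop_fact}(iii). These solutions are distinct because the matrices $R_0$ are distinct.
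\end{proof}

\section{Conclusion}

Well-posedness of the parametric problem does not require a special prior. It holds for every continuous coercive matrix prior when the inner function of the data is small enough near the origin. It also holds under the explicit condition $\rho\gamma\le1/5$, and for $m\ge2$ the best constant in such a condition lies between $1/5$ and $5$. Its exact value remains open, as does an explicit threshold in Theorem~\ref{thm_main}(c) for nonrational priors.

\end{document}
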